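# The Capacity of Game Design for Power Management

Claude

*Autonomous unpublished manuscript*

In the game design approach to power management, each wireless link receives an artificial payoff, computed from its own measurements, and maximizes it with a no-regret algorithm. Existing guarantees concern particular algorithms, such as online gradient descent. We ask how much of a network's feasibility region the design alone can secure, so that *every* no-regret algorithm finds the optimal powers. A network is feasible when its load, the spectral radius of its re-weighted gain matrix, is below 1. We prove that with $k$ no-regret learners per link, the largest load that a local design can handle is exactly $k/(k+1)$.

The bound is attained by a quadratic design, in both static and stochastic channels. The converse covers arbitrary compact action spaces and arbitrary continuous payoffs, and it shows that even time-averaged powers can miss the optimum by an amount independent of the design. In particular, the games of Zhou, Mertikopoulos, Moustakas, Bambos and Glynn work for all no-regret learners precisely when the load is below $1/2$, and no one-learner design has a higher threshold.

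*Key words:* power management; game design; no-regret learning; coarse correlated equilibrium.

## 1. Introduction

Power management asks each transmitter in a wireless network to reach a prescribed service quality with as little power as possible, using only what its own receiver measures. Since Foschini and Miljanic (1993), the problem has been known to depend on one number, which we call the *load*. All targets can be met if and only if the load is below 1, and in that case a smallest power vector meets them.

Zhou et al. (2021) approach this problem through *game design*. They give each link a quadratic payoff under which the smallest power vector is the unique Nash equilibrium. They then show that online gradient descent (OGD) reaches this equilibrium, even in a random channel that is feasible only on average, and they interpret the resulting scheme as multi-agent regret minimization.

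This interpretation suggests a useful division of labor. A protocol could specify the payoffs alone, leaving each device free to use any learning algorithm with a regret guarantee. The convergence proof of Zhou et al., however, is specific to OGD. Is the no-regret property enough in their games? If it is not, can a better design make it enough?

The designer has a great deal of freedom here. Payoffs need not be quadratic, concave or smooth. Actions need not be powers. A device may even host several learners that cooperate or compete with each other. This paper determines exactly what that freedom is worth.

### 1.1. Our Contributions and Related Work

1. **A Design for Every Load below $k/(k+1)$.** We let each link transmit the average of the proposals of $k$ learners, who share one payoff with a calibrated penalty for disagreement. On any given network, all no-regret algorithms find the optimum if and only if the load is below $k/(k+1)$ (Theorem 3). The case $k=1$ is the design of Zhou et al. (2021). The construction also works in any strongly $\lambda$-monotone game once $k+1$ exceeds a condition number (Theorem 2).

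   The long-run outcomes of no-regret learning are the coarse correlated equilibria of Moulin and Vial (1978). Even-Dar et al. (2009) give conditions under which all no-regret dynamics approach Nash equilibrium on average. Quadratic games can nevertheless have other coarse correlated equilibria (Nadav and Piliouras 2010, Ray and Sen Gupta 2013, Dokka et al. 2020), and Piliouras et al. (2026) give recent examples of undesirable no-regret outcomes. These works take the game as given, and our threshold for the quadratic game with $k=1$ is an elementary calculation in their spirit. Splitting a player to reduce the effect of each deviation is familiar from the passage from Nash to Wardrop equilibria (Haurie and Marcotte 1985).

2. **A Matching Converse for All Local Designs.** Our main result is that no local design with $k$ learners per link handles all networks up to a load above $k/(k+1)$ (Theorem 4). When each link chooses its power directly, the barrier at $1/2$ appears already with two links. It persists even if the payoffs differ between links and may depend on the whole gain matrix and on both powers (Theorem 5).

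   Game design has been used constructively by Candogan et al. (2010) and Li and Marden (2013). The closest impossibility results that we know concern the existence and efficiency of pure Nash equilibria in resource allocation and cost sharing (Marden and Wierman 2013, Gopalakrishnan et al. 2014). We know of no earlier sharp limit on what local payoffs can force all no-regret learners to compute.

   Our proof borrows the duality of Hart and Schmeidler (1989), a coarse analogue of the dual reduction of Myerson (1997), and the mean-field view of coarse correlation (see, e.g., Campi et al. 2025). Its main new step interpolates between two dual certificates. This step reduces the problem to the observation that $k+1$ intervals of length $1-\rho$ cannot cover a unit interval when $\rho>k/(k+1)$.

## 2. Model, Background, Motivation

### 2.1. Setup

There are $N$ links, and link $i$ uses power $p_i\in[0,1]$. Its signal-to-interference-and-noise ratio (SINR) is $G_{ii}p_i/(\sum_{l\ne i}G_{il}p_l+\eta_i)$, where $G_{ii},\eta_i>0$ and $G_{il}\ge0$. Its target SINR is $r_i^*>0$. Put $W_{ii}=0$, $W_{il}=r_i^*G_{il}/G_{ii}$ for $l\neq i$, and $\gamma_i=r_i^*\eta_i/G_{ii}$. Link $i$ meets its target exactly when $p_i$ is at least its *required power*

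$$z_i(\mathbf p)=(W\mathbf p)_i+\gamma_i. \tag{1}$$

The link can measure this quantity, which does not depend on $p_i$.

The *load* of the channel $(W,\gamma)$ is the spectral radius $\rho(W)$. If $\rho(W)<1$, the smallest vector meeting all targets is $\mathbf p^*=(\mathbf I-W)^{-1}\gamma$. We call the channel *admissible* if $\rho(W)<1$ and $\mathbf p^*\in(0,1)^N$.

### 2.2. No-Regret Learning

All games below have finitely many players, nonempty compact metric action spaces and continuous payoffs. Such games have mixed Nash equilibria (Glicksberg 1952). Payoffs are extended to distributions by integration.

Along a sequence of action profiles $a^1,a^2,\dots$, the regret of player $j$ is

$$\mathrm{Reg}_j(T)=\max_b\sum_{t=1}^T\big[U_j(b,a^t_{-j})-U_j(a^t)\big].$$

The sequence is *no-regret* if $\limsup_T \mathrm{Reg}_j(T)/T\le0$ for every $j$. An algorithm is no-regret if it guarantees this inequality for its user, almost surely and against all opponents.

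A distribution over profiles is a *coarse correlated equilibrium* (CCE) if $\mathbf E[U_j(b,a_{-j})-U_j(a)]\le0$ for all $j$ and $b$. The following correspondence is standard (cf. Cesa-Bianchi and Lugosi 2006, Monnot and Piliouras 2017). Appendix A recalls its proof.

FACT 1. Every weak limit point of the empirical distributions of a no-regret sequence is a CCE. Conversely, every CCE is the weak limit of the empirical distributions generated by some profile of no-regret algorithms.

### 2.3. Motivation of the Paper

Zhou et al. (2021) pay link $i$ the amount $-\frac12(p_i-z_i(\mathbf p))^2$, or $G_{ii}$ times this amount. These payoffs are practical because they see the network only through $z_i$. We keep that feature and leave the form of the actions and payoffs open.

DEFINITION 1. A *$k$-learner design* consists of:

1. nonempty compact metric spaces $A_1,\dots,A_k$, with product $A$;
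2. a continuous power map $\varphi:A\to[0,1]$;
3. continuous payoffs $U_1,\dots,U_k:A\times\mathbf R_+\to\mathbf R$.

On a channel $(W,\gamma)$, the design induces a game with $kN$ players. Learner $j$ of link $i$ chooses $a_{ij}\in A_j$. The link transmits $p_i=\varphi(a_i)$, where $a_i=(a_{i1},\dots,a_{ik})$, and the learner receives $U_j(a_i,z_i(\mathbf p))$.$^{1}$

DEFINITION 2. A design *solves* an admissible channel if $\mathbf p=\mathbf p^*$ almost surely in every CCE. Its *capacity* is the largest $\rho\in[0,1]$ such that it solves all admissible channels, of any size, whose load is below $\rho$.

By Fact 1, a design solves a channel if and only if all no-regret algorithms give $\frac1T\sum_{t\le T}\|\mathbf p^t-\mathbf p^*\|^2\to0$. Averaging over time is unavoidable here, since the no-regret property is unaffected by a vanishing fraction of rounds.

THEOREM 1. *The largest capacity of a $k$-learner design is $\theta=k/(k+1)$.*

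This follows from Theorems 3 and 4 below. Multiplying all SINR targets by a constant multiplies the load by the same constant. Freedom in the choice of algorithm therefore costs an SINR margin of $10\log_{10}(1+1/k)$ dB: about 3 dB with one learner per link, 1.8 dB with two and 0.4 dB with ten.

## 3. Power Control via Teams of Learners

For $a\in\mathbf R^k$, write $\bar a=\frac1k\sum_ja_j$ and $V(a)=\frac1k\sum_j(a_j-\bar a)^2$. The *team design* has $A_j=[0,1]$, $\varphi(a)=\bar a$, and the common payoff

$$U(a,z)=-\frac12(\bar a-z)^2-\frac{V(a)}{2(k+1)}. \tag{2}$$

**Algorithm 1** Team Power Control at Link $i$

1. Start $k$ arbitrary no-regret learners on $[0,1]$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp; Collect their proposals $a_i^t$ and transmit $p_i^t=\bar a_i^t$.
4. &emsp; Measure the required power $z_i^t$.
5. &emsp; Give learner $j$ the payoff function $b\mapsto U((b,a^t_{i,-j}),z_i^t)$.
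6. **end for**

REMARK 1. Each learner faces a one-dimensional concave quadratic payoff, and no messages pass between links. For $k=1$ the penalty vanishes and we recover the design of Zhou et al. (2021).

## 4. Team Learning in Continuous Games

The coefficient of the penalty in (2) is chosen to produce the following cancellation.

LEMMA 1. *Let $f$ have an $L$-Lipschitz derivative on an interval $\mathcal X$, and let $U(a)=f(\bar a)-\frac{L}{2(k+1)}V(a)$. For all $a\in\mathcal X^k$ and $c\in\mathcal X$,*

$$\sum_{j=1}^k\big[U(c,a_{-j})-U(a)\big]\ \ge\ f'(\bar a)(c-\bar a)-\frac{L}{k+1}(\bar a-c)^2,$$

*with equality if $f''\equiv-L$.*

*Proof:* Put $d_j=a_j-c$, $e=\bar a-c$ and $S=\frac1k\sum_jd_j^2$, so that $V(a)=S-e^2$. Replacing $a_j$ by $c$ changes $\bar a$ by $-d_j/k$. The $k$ resulting changes in $f$ therefore sum to at least $-f'(\bar a)e-\frac{L}{2k}S$, with equality if $f''\equiv-L$.

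The same replacement changes $V$ by $2ed_j/k-d_j^2/k-d_j^2/k^2$, and these changes sum to $2e^2-\frac{k+1}{k}S$. The penalty thus contributes $\frac{L}{2k}S-\frac{L}{k+1}e^2$, and the terms in $S$ cancel. ∎

Now consider an $N$-player game with compact intervals as action sets and payoffs $u_i$. Assume that $v_i=\partial u_i/\partial x_i$ is continuous, and $L$-Lipschitz in $x_i$. Assume also that, for some $\mu>0$ and some weights $\lambda_i>0$,

$$\sum_i\lambda_i(v_i(\mathbf x)-v_i(\mathbf y))(x_i-y_i)\le-\mu\sum_i\lambda_i(x_i-y_i)^2\quad\text{for all }\mathbf x,\mathbf y. \tag{3}$$

The game has a unique Nash equilibrium $\mathbf x^*$ (Rosen 1965). Replace each player $i$ by $k$ learners, set $x_i=\bar a_i$, and pay each of these learners $u_i(\mathbf x)-\frac{L}{2(k+1)}V(a_i)$.

THEOREM 2. *If $k+1>L/\mu$, every sequence of play satisfies*

$$\sum_{t=1}^T\sum_i\lambda_i(x_i^t-x_i^*)^2\le\frac{\sum_{i,j}\lambda_i\,\mathrm{Reg}_{ij}(T)}{\mu-L/(k+1)}.$$

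*Proof:* The equilibrium conditions $v_i(\mathbf x^*)(x_i-x_i^*)\le0$ and (3) give $\sum_i\lambda_iv_i(\mathbf x)(x_i^*-x_i)\ge\mu\sum_i\lambda_i(x_i-x_i^*)^2$. Apply Lemma 1 with $f=u_i(\cdot,\mathbf x^t_{-i})$ and $c=x_i^*$, multiply by $\lambda_i$, and sum over $i$ and $t$. ∎

## 5. Theoretical Guarantees of Team Power Control

### 5.1. Deterministic and Time-Invariant Channels

For the team design, the threshold $\theta=k/(k+1)$ is exact on every individual channel.

THEOREM 3. *Run the team design on an admissible channel.*

1. *Suppose that $\rho(W)<\theta$. For any sequence of play and any $T$, put*
$$\delta_i=\Big(\frac1T\sum_{t\le T}(p_i^t-p_i^*)^2\Big)^{1/2},\qquad b_i=\Big(\frac\theta T\max\Big\{0,\sum_j\mathrm{Reg}_{ij}(T)\Big\}\Big)^{1/2}.$$
*Then $\delta\le(\theta\mathbf I-W)^{-1}b$ component-wise. In particular, the channel is solved.*
2. *Suppose that $\rho(W)\ge\theta$. Then there is a CCE in which $\mathbf p\ne\mathbf p^*$ always, and some link misses its target with probability $1/2$.*

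*Proof:* Let $\mathbf e=\mathbf p-\mathbf p^*$, so that $p_i-z_i=e_i-(W\mathbf e)_i$. Lemma 1, with $L=1$ and $c=p_i^*$, gives

$$\sum_j\big[U((p_i^*,a_{i,-j}),z_i)-U(a_i,z_i)\big]=\theta e_i^2-e_i(W\mathbf e)_i. \tag{4}$$

For the first statement, average (4) over time and apply the Cauchy–Schwarz inequality. This yields $(\theta\delta_i)^2\le\theta\delta_i(W\delta)_i+b_i^2$, and hence $\theta\delta_i\le(W\delta)_i+b_i$. The matrix $(\theta\mathbf I-W)^{-1}=\sum_{n\ge0}\theta^{-n-1}W^n$ is nonnegative, so the bound follows.

For the second statement, the Perron–Frobenius theorem gives a nonzero $\mathbf y\ge0$ with $W\mathbf y=\rho(W)\mathbf y$. Scale it so that $\mathbf p^*\pm\mathbf y\in[0,1]^N$. Draw one fair sign $\xi$ and set $a_{ij}=p_i^*+\xi y_i$ for all $i,j$.

The expected payoff of the constant action $p_i^*+d$ is concave and even in $d$, so the best deviation is $d=0$. By (4), it gains $(\theta-\rho(W))y_i^2/k\le0$. The distribution is therefore a CCE. Finally, $p_i-z_i=\xi(1-\rho(W))y_i$, which is negative whenever $\xi=-1$ and $y_i>0$. ∎

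REMARK 2. The failure in the second statement has a familiar form. Suppose that each link raises its power by $2y_i$ after missing its target and lowers it by $2y_i$ otherwise. Started at $\mathbf p^*+\mathbf y$, this one-bit rule oscillates between $\mathbf p^*\pm\mathbf y$ forever. In the games of Zhou et al. (2021), the oscillation is a no-regret sequence as soon as the load reaches $1/2$.

REMARK 3. Theorem 3 is consistent with the convergence of OGD at every load below 1.$^{2}$ OGD also controls the step-size-weighted regret for the *linearized* payoffs $b\mapsto b\,(z_i^t-p_i^t)$, and for that regret the proof above runs with $1$ in place of $\theta$. A linearized payoff evaluates alternatives using the action actually played, so it is not the payoff of a fixed game.

Vanishing swap regret also suffices, because $\lambda$-monotone games have a unique correlated equilibrium (Ui 2008). The known ways of obtaining it from several external-regret learners (Blum and Mansour 2007, Dagan et al. 2024, Peng and Rubinstein 2024) re-weight or batch the learners' feedback. They too lie outside Definition 1.

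### 5.2. Stochastic and Time-Varying Channels

Let $(\mathbf G^t,\eta^t)$ be i.i.d. with finite second moments. Assume that the channel in round $t$ is independent of the past and of the actions chosen in that round. The two notions of mean feasibility in Zhou et al. (2021) correspond to two ways of paying the learners.

- *Type I:* the payoff is $G_{ii}^tU(a_i^t,z_i^t)$, and the mean channel is given by $(\mathbf E[\mathbf G],\mathbf E[\eta])$.
- *Type II:* the payoff is $U(a_i^t,z_i^t)$, each $G_{ii}^t$ is bounded away from zero, and the mean channel is $(\mathbf E[W],\mathbf E[\gamma])$.

PROPOSITION 1. *In either case, almost surely, play is no-regret for the realized payoffs if and only if it is no-regret in the team game of the mean channel. If the mean channel is admissible, the threshold $\theta$ therefore applies to its load.*

*Proof:* A learner's one-round gain from switching to $b$ is a polynomial of degree two in $b$. The term in $(z_i^t)^2$ cancels. Each of the three coefficients is thus affine in $(\mathbf G^t,\eta^t)$ for Type I, and in $(W^t,\gamma^t)$ for Type II, with bounded multipliers depending on the actions.

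The conditional expectation of the gain is consequently the gain in the mean channel, multiplied by $\mathbf E[G_{ii}]$ for Type I. The centered coefficients are martingale differences of bounded variance, so their partial sums are almost surely $o(T)$. Up to that positive factor, the two cumulative gains differ by $o(T)$ uniformly in $b\in[0,1]$. ∎

## 6. Theoretical Limits of Game Design

### 6.1. Mathematical Preliminaries

DEFINITION 3. In a game with player set $K$, a *test* $\beta=(w_j,\nu_j)_{j\in K}$ consists of weights $w_j\ge0$ summing to 1 and of mixed actions $\nu_j$. Its value at a distribution $\pi$ over profiles is

$$Q_\beta(\pi)=\sum_{j\in K}w_j\int\big[U_j(\nu_j,a_{-j})-U_j(a)\big]\,\pi(da).$$

The test is *null* if $Q_\beta(\pi)\ge0$ for every $\pi$.

The value $Q_\beta(\pi)$ is affine in $\pi$, and it is nonpositive at every CCE.

DEFINITION 4. A set $F$ of players is *frozen* by mixed actions $(\nu_j)_{j\in F}$ if, for every fixed action profile of the other players, these mixed actions form a Nash equilibrium of the game among $F$.

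LEMMA 2. *If $\beta$ is null, then $J=\{j:w_j>0\}$ is frozen by $(\nu_j)_{j\in J}$.*

*Proof:* Fix the actions outside $J$, a player $j\in J$ and an action $b$. Let $\pi$ have $j$ play $b$, while each other $l\in J$ plays $\nu_l$ independently. Every term of $Q_\beta(\pi)$ except the $j$-th vanishes. Since $Q_\beta(\pi)\ge0$ and $w_j>0$, the mixed action $\nu_j$ is at least as good as $b$. ∎

For $c,\rho\in(0,1)$, let $\mathcal B_n(\rho,c)$ be the channel with two groups of $n$ links in which $W_{il}=\rho/n$ across groups, $W_{il}=0$ within groups, and $\gamma_i=(1-\rho)c$. It is admissible, its load is $\rho$, and $p_i^*=c$ for all $i$.

### 6.2. Impossibility for Local Designs

THEOREM 4. *Let $k/(k+1)<\rho<1$, and put*

$$\Delta=(k+1)\rho-k,\qquad q=\frac{\Delta}{2k+4},\qquad \varepsilon_0=\frac{(1-\rho)\Delta q^k}{8}.$$

*For every $k$-learner design, there exist an admissible channel of load at most $\rho$ and a CCE in which*

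$$|\mathbf E[p_i]-p_i^*|\ge\varepsilon_0\quad\text{for every link }i.$$

*The channel is either a single isolated link or some $\mathcal B_n(\rho,c)$.*

By Fact 1, some no-regret algorithms then leave even the time-averaged power of every link at distance at least $\varepsilon_0$ from its optimum in the limit.

On these symmetric channels, the game of Zhou et al. satisfies the assumptions of Section 4 with $L=1$ and $\mu=1-\rho$. The hypothesis $\rho>k/(k+1)$ then reads $k+1<L/\mu$. Apart from the boundary case, the team size in Theorem 2 is therefore optimal among local designs.

REMARK 4. The proof freezes more and more learners, until none is left to respond to interference. We state its steps here and prove them in Appendix B.

Suppose that a design violates the theorem. Let $\mathcal G(z)$ be the $k$-player game with payoffs $U_j(\cdot,z)$. It is the game of an isolated link with $\gamma=z$. Hence:

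**(H)** For $z\in[\frac14,\frac34]$, every mixed Nash equilibrium of $\mathcal G(z)$ satisfies $|\mathbf E[\varphi]-z|<\varepsilon_0$.

We prove the following by induction on $s=0,\dots,k$. There are a closed interval $Z\subset[\frac14,\frac34]$ of length at least $q^s/2$ and a set $F$ of at least $s$ learners that is frozen in every $\mathcal G(z)$, $z\in Z$, by mixed actions that do not depend on $z$. For $s=0$, take $F=\emptyset$ and $Z=[\frac14,\frac34]$.

For the induction step, we may assume that $K=\{1,\dots,k\}\setminus F$ is nonempty. Let $\nu_F$ be the product of the frozen mixed actions. Integrating against $\nu_F$ gives a reduced game on $A_K=\prod_{j\in K}A_j$, with payoffs $\bar U_j(\cdot,z)$. We write $Q_\beta(\pi,z)$ for the values of tests in this game, and $m(\pi)=\int\varphi\,d(\pi\otimes\nu_F)$ for the mean power.

Write $Z=[c,c']$, $h=c'-c$, $\varepsilon=\Delta h/4$ and $Z^\circ=[c+\varepsilon,c'-\varepsilon]$. Define

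$$x^+(z)=c+\frac{z-c}{\rho},\qquad x^-(z)=c'+\frac{z-c'}{\rho}.$$

These are the average powers of one group that produce the required power $z$ in the other group, in $\mathcal B_n(\rho,c)$ and $\mathcal B_n(\rho,c')$ respectively. Since $(1-\rho)\varepsilon\ge\varepsilon_0$,

$$x^-(z)\le z-\varepsilon_0\quad\text{and}\quad x^+(z)\ge z+\varepsilon_0\qquad\text{for }z\in Z^\circ. \tag{5}$$

1. *Correctness on large networks yields two tests.* There are tests $\beta,\beta'$ such that, for all $z\in Z^\circ$, we have $Q_\beta(\pi,z)\ge0$ whenever $m(\pi)=x^+(z)$, and $Q_{\beta'}(\pi,z)\ge0$ whenever $m(\pi)=x^-(z)$.

2. *Each test is null or strict.* Fix $z\in Z^\circ$. Unless $\beta$ is null at $z$, we have $Q_\beta(\pi,z)>0$ whenever $m(\pi)>x^+(z)$. Unless $\beta'$ is null at $z$, we have $Q_{\beta'}(\pi,z)>0$ whenever $m(\pi)<x^-(z)$.

3. *The tests are joined by a short chain.* Let $r=|K|$. There are distributions $\pi_0,\dots,\pi_r$ and numbers $\alpha_1,\dots,\alpha_r\in[0,1]$, none depending on $z$, such that $Q_\beta(\pi_0,z)=Q_{\beta'}(\pi_r,z)=0$ and
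$$\alpha_dQ_\beta(\pi_d,z)+(1-\alpha_d)Q_{\beta'}(\pi_{d-1},z)=0\qquad(1\le d\le r). \tag{6}$$

4. *One test is null on a long interval.* One of $\beta,\beta'$ is null at every point of a closed interval $Y\subset Z$ of length at least $qh$. This step is where $\rho>k/(k+1)$ is essential.

Let $J\ne\emptyset$ be the set of learners with positive weight in that null test. By Lemma 2, $J$ is frozen in the reduced game for every $z\in Y$. The equilibrium inequalities of the learners in $F$ survive averaging over the mixed actions of $J$. Thus $F\cup J$ is frozen in $\mathcal G(z)$ for every $z\in Y$, which completes the induction.

At $s=k$, a single product distribution is a Nash equilibrium of $\mathcal G(z)$ at both ends of an interval of length at least $q^k/2\ge2\varepsilon_0$. Its mean power cannot be at distance less than $\varepsilon_0$ from both ends. This contradicts (H) and proves Theorem 4.

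### 6.3. Impossibility for Informed Designs

Theorem 4 uses large networks of identical devices that see only their required power. In the original setting, where each link chooses its power directly, these restrictions can be removed. It is enough that a link does not know the other link's noise level.

THEOREM 5. *Let $M\ge4$ be an integer, and consider two links with $W_{12}=W_{21}=\rho=1/(2\cos(\pi/M))$. For each link $i$ and each $\gamma_i>0$, let $u_i^{\gamma_i}:[0,1]^2\to\mathbf R$ be any continuous payoff. Then, for some admissible $(\gamma_1,\gamma_2)$, the game $(u_1^{\gamma_1},u_2^{\gamma_2})$ has a CCE that is not concentrated at $\mathbf p^*$.*

These loads decrease to $1/2$ as $M\to\infty$. The proof, in Appendix C, moves between networks that one link cannot tell apart. Each move acts on the error $\mathbf p-\mathbf p^*$ as a reflection. The product of the two links' reflections is conjugate to a rotation precisely when $\rho>1/2$.

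## 7. Conclusion

With $k$ no-regret learners per link, local game design secures exactly the loads below $k/(k+1)$ in the sense of Definition 2, and a quadratic payoff attains this limit. The games of Zhou et al. (2021) are thus optimal one-learner designs. Their success at loads between $1/2$ and $1$ rests on a property of OGD that is stronger than having no regret.

Our limits concern fixed, memoryless payoffs and the worst no-regret algorithms. They do not say that a particular standard algorithm fails. For $k\ge2$, we leave open whether the converse already holds on networks of bounded size, and whether it extends to informed designs as in Theorem 5.

## Endnotes

1. Letting the design depend also on $G_{ii}$ and $r_i^*$ does not change Theorem 1, since the channels in Theorem 4 can be realized with $G_{ii}=r_i^*=1$.

2. In the manuscript version of Zhou et al., the proof of Lemma 3 infers from $\rho(W)<1$ that $\frac12(W+W^\top)-\mathbf I$ is negative definite. This fails for $W_{12}=3$ and $W_{21}=1/12$. Their games are nonetheless $\lambda$-monotone for suitable weights, because for every nonsingular M-matrix $H$ there is a positive diagonal $\Lambda$ with $\Lambda H+H^\top\Lambda$ positive definite (Berman and Plemmons 1994, Chapter 6). None of our theorems uses that lemma.

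## Appendix. Auxiliary Results and Missing Proofs

### A. Standard Tools

*Proof of Fact 1:* For each $j$ and $b$, the gain $a\mapsto U_j(b,a_{-j})-U_j(a)$ is continuous. This gives the first statement.

For the converse, choose a sequence of profiles whose empirical distributions converge weakly to the given CCE. Almost every i.i.d. sample will do. The gain functions form a compact set in the uniform norm, so their averages converge uniformly in $b$, and the sequence is no-regret.

Let each player follow this sequence as long as its regret does not exceed its regret along the sequence. Otherwise, let it switch permanently to a standard no-regret algorithm, such as exponential weights restarted on successively finer nets. Each of these rules is no-regret against all opponents, and together they generate the chosen sequence. ∎

LEMMA 3. *Let $B$ be a nonempty compact metric space and let $\mathcal F\subset C(B)$. Either some convex combination of members of $\mathcal F$ is strictly negative on $B$, or there is a probability measure $\beta$ with $\int g\,d\beta\ge0$ for all $g\in\mathcal F$.*

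*Proof:* We may assume that $\mathcal F$ is nonempty. If the first alternative fails, the Hahn–Banach theorem separates the convex hull of $\mathcal F$ from the open convex cone of strictly negative functions. The separating functional is nonzero, nonpositive on that cone and nonnegative on $\mathcal F$. By the Riesz representation theorem, it is a positive multiple of a probability measure. ∎

We apply Lemma 3 with $B$ the disjoint union of the players' action spaces. A probability measure on $B$ is then a test, with $\nu_j$ chosen arbitrarily when $w_j=0$.

LEMMA 4. *For every distribution $\tau$ on $A$ and every $n$, there is a random vector $(a_1,\dots,a_n)$, each of whose components has law $\tau$, such that $|\frac1n\sum_i\varphi(a_i)-\int\varphi\,d\tau|\le1/n$ almost surely.*

*Proof:* Let $\psi$ be the quantile function of $\varphi$ under $\tau$. Draw $\xi$ uniformly from $[0,1)$ and put $\xi_i=\xi+i/n \bmod 1$. Each $\xi_i$ is uniform, and exactly one of them falls in each interval $[(l-1)/n,l/n)$.

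Both $\frac1n\sum_i\psi(\xi_i)$ and $\int_0^1\psi$ therefore lie between the lower and upper Riemann sums of $\psi$. These sums differ by at most $1/n$, because $\psi$ is monotone with values in $[0,1]$. Finally, draw $a_i$ from the conditional law of $\tau$ given $\varphi=\psi(\xi_i)$. ∎

### B. Proof of Theorem 4

It remains to establish Steps 1–4 of Remark 4.

**Step 1.** Let $B$ be the disjoint union of the spaces $A_j$, $j\in K$. For a distribution $\pi$ on $A_K$ and $z\in Z$, define $g_{\pi,z}\in C(B)$ by

$$g_{\pi,z}(j,b)=\int\big[\bar U_j((b,a_{-j}),z)-\bar U_j(a,z)\big]\,\pi(da).$$

Let $\mathcal S=\{(\pi,z):z\in Z^\circ,\ m(\pi)=x^+(z)\}$, and apply Lemma 3 to $\{g_{\pi,z}:(\pi,z)\in\mathcal S\}$. The second alternative gives the required test $\beta$, so we must exclude the first. Suppose, then, that there are a finitely supported random element $(\pi,z)$ of $\mathcal S$ and a number $\kappa>0$ with

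$$\mathbf E[g_{\pi,z}]\le-\kappa\quad\text{on }B. \tag{7}$$

We construct a CCE on $\mathcal B_n(\rho,c)$. First draw $(\pi,z)$. Given this draw, generate the actions of each of the two groups by Lemma 4 with $\tau=\pi\otimes\nu_F$, independently for the two groups.

Fix a link $i$. Its required power $z_i$ equals $(1-\rho)c$ plus $\rho$ times the average power of the other group. Since $z=(1-\rho)c+\rho\,m(\pi)$, we have $|z_i-z|\le1/n$. In particular, $z_i\in Z$ once $n\ge1/\varepsilon$. Moreover, given $(\pi,z,z_i)$, the profile $a_i$ has law $\pi\otimes\nu_F$. We check the two kinds of learners.

- A learner $j\in K$ who deviates to $b$ gains $\mathbf E[g_{\pi,z_i}(j,b)]$. By (7) and the uniform continuity of $U_j$ on $A\times Z$, this is at most $-\kappa/2$ for all $j$ and $b$ when $n$ is large.
- For a learner $j\in F$, condition on $z_i$ and on the actions of the learners $K$ of link $i$. The learners $F$ still play $\nu_F$, which is a Nash equilibrium among them because $z_i\in Z$. No deviation is profitable.

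The distribution is therefore an exact CCE for large $n$. Every link satisfies

$$\mathbf E[p_i]-c=\mathbf E[x^+(z)]-c\ge\varepsilon\ge\varepsilon_0,$$

contrary to our assumption on the design. Hence $\beta$ exists. The same argument on $\mathcal B_n(\rho,c')$, using $x^-(z)\le c'-\varepsilon$, gives $\beta'$.

**Step 2.** Let $\pi^z$ be a mixed Nash equilibrium of the reduced game at $z$, so that $Q_\beta(\pi^z,z)\le0$. Because $F$ is frozen, $\pi^z\otimes\nu_F$ is a Nash equilibrium of $\mathcal G(z)$. By (H) and (5),

$$x^-(z)<m(\pi^z)<x^+(z).$$

Suppose that $\beta$ is not null at $z$, and choose $\tilde\pi$ with $Q_\beta(\tilde\pi,z)<0$. Suppose also that some $\pi$ has $m(\pi)>x^+(z)$ and $Q_\beta(\pi,z)\le0$.

Then $x^+(z)$ lies strictly between $m(\pi^z)$ and $m(\pi)$. Some mixture of $\pi^z$, $\pi$ and $\tilde\pi$, with a small positive weight on $\tilde\pi$, therefore has mean power exactly $x^+(z)$. Its value under $\beta$ is negative, which contradicts Step 1. The argument for $\beta'$ is symmetric.

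**Step 3.** Write $\beta=(w_j,\nu_j)_j$ and $\beta'=(w'_j,\nu'_j)_j$. For $S\subset K$, let $\sigma_S$ be the product distribution that uses $\nu'_j$ for $j\in S$ and $\nu_j$ for $j\in K\setminus S$. For $j\in S$, put

$$D_j(S,z)=\bar U_j(\sigma_{S\setminus\{j\}},z)-\bar U_j(\sigma_S,z).$$

Replacing an independent mixed action by itself changes nothing. Hence

$$Q_\beta(\sigma_S,z)=\sum_{j\in S}w_jD_j(S,z),\qquad Q_{\beta'}(\sigma_S,z)=-\sum_{j\in K\setminus S}w'_jD_j(S\cup\{j\},z).$$

In particular, $Q_\beta(\sigma_\emptyset,z)=Q_{\beta'}(\sigma_K,z)=0$.

Assume first that all weights are positive, and set $\omega(S)=\prod_{j\in S}w'_j\prod_{j\in K\setminus S}w_j$. For $j\in S$ we have $\omega(S)w_j=\omega(S\setminus\{j\})w'_j$. Each term $D_j(S,z)$ therefore appears twice in the following expression, with opposite coefficients:

$$\sum_{|S|=d}\omega(S)\,Q_\beta(\sigma_S,z)+\sum_{|S|=d-1}\omega(S)\,Q_{\beta'}(\sigma_S,z)=0.$$

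This is (6) with

$$\Omega_d=\sum_{|S|=d}\omega(S),\qquad \pi_d=\sum_{|S|=d}\frac{\omega(S)}{\Omega_d}\,\sigma_S,\qquad\alpha_d=\frac{\Omega_d}{\Omega_d+\Omega_{d-1}}.$$

If some weights vanish, approximate $w$ and $w'$ by positive weights while keeping the mixed actions fixed. The finitely many numbers $\omega(S)/\Omega_{|S|}$ and $\alpha_d$ lie in $[0,1]$ and do not depend on $z$. They converge along a subsequence, and (6) passes to the limit. In all cases, $\pi_0=\sigma_\emptyset$ and $\pi_r=\sigma_K$.

**Step 4.** Put $m_d=m(\pi_d)$. The set of $z$ satisfying $x^-(z)\le m_d\le x^+(z)$ is the interval

$$\big[(1-\rho)c+\rho m_d,\ (1-\rho)c'+\rho m_d\big],$$

which has length $(1-\rho)h$. Remove these $r+1\le k+1$ intervals from $Z^\circ$. At most $k+2$ intervals remain, and their total length is at least

$$h-2\varepsilon-(k+1)(1-\rho)h=\Delta h/2.$$

One of them, call it $Y$, has length at least $qh$. Each index $d$ is either *high*, meaning that $m_d>x^+(z)$ throughout $Y$, or *low*, meaning that $m_d<x^-(z)$ throughout $Y$.

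If $0$ is high, then $Q_\beta(\pi_0,z)=0$ and Step 2 show that $\beta$ is null on $Y$. If $r$ is low, then $\beta'$ is null on $Y$ for the same reason.

Otherwise, there is a $d$ such that $d-1$ is low and $d$ is high. For $z\in Y$, both $Q_\beta(\pi_d,z)$ and $Q_{\beta'}(\pi_{d-1},z)$ are nonnegative, by nullity or by Step 2. If $\alpha_d>0$, then (6) forces the first value to vanish throughout $Y$, so $\beta$ is null on $Y$ by Step 2. If $\alpha_d=0$, the second value vanishes, and $\beta'$ is null on $Y$.

By continuity in $z$, we may replace $Y$ by its closure. ∎

### C. Proof of Theorem 5

We index channels by their optimum $\mathbf x$, so that $\gamma_i(\mathbf x)=x_i-\rho x_{-i}$. Let $O$ be an open square centered at $(\frac12,\frac12)$, small enough that every $\mathbf x\in O$ gives an admissible channel. Denote the corresponding game by $\Gamma(\mathbf x)$.

Suppose that the theorem is false. Then, for each $\mathbf x\in O$, the point mass at $\mathbf x$ is the only CCE of $\Gamma(\mathbf x)$. It is thus also the unique mixed Nash equilibrium. Define

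$$D_i(\mathbf x,\mathbf p)=u_i^{\gamma_i(\mathbf x)}(x_i,p_{-i})-u_i^{\gamma_i(\mathbf x)}(\mathbf p).$$

**Step 1.** *If $D_i(\mathbf x,\mathbf p)<0$ for one link $i$, then $D_l(\mathbf x,\mathbf p)>0$ for the other link $l$.*

No distribution makes all deviation gains in $\Gamma(\mathbf x)$ strictly negative. Such a distribution would remain a CCE after a small mass was moved to a point other than $\mathbf x$. Lemma 3 therefore gives a null test $(w_i,\nu_i)_{i=1,2}$.

Both weights are positive. Indeed, suppose that $w_2=0$. By Lemma 2, $\nu_1$ is then a best reply to every $p_2$. For every $\mathbf y\in O$ with $\gamma_1(\mathbf y)=\gamma_1(\mathbf x)$, the mixed action $\nu_1$ and a best reply of link 2 form a Nash equilibrium of $\Gamma(\mathbf y)$. Hence $\nu_1$ is the point mass at $y_1$, which is impossible because $y_1$ varies over an interval. The case $w_1=0$ is symmetric.

Lemma 2 now shows that $\nu_1\otimes\nu_2$ is a Nash equilibrium, so it is the point mass at $\mathbf x$. Thus $w_1D_1(\mathbf x,\mathbf p)+w_2D_2(\mathbf x,\mathbf p)\ge0$ for all $\mathbf p$, which proves the step.

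**Step 2.** *If $\mathbf x\ne\mathbf p$ are close enough to $(\frac12,\frac12)$ and $\gamma_1(\mathbf p)=\gamma_1(\mathbf x)$, then $D_1(\mathbf x,\mathbf p)<0$.*

Link 1 has the same payoff in $\Gamma(\mathbf p)$ and $\Gamma(\mathbf x)$. Hence $p_1$ is a best reply to $p_2$, and $D_1(\mathbf x,\mathbf p)\le0$.

Suppose that equality holds, so that $x_1$ is a best reply as well. Put $\mathbf y=(x_1,p_2)$, and define $\mathbf x'$ by $\gamma_1(\mathbf x')=\gamma_1(\mathbf x)$ and $\gamma_2(\mathbf x')=\gamma_2(\mathbf y)$. The point $\mathbf x'$ lies in $O$ when $\mathbf x$ and $\mathbf p$ are close enough to the center.

In $\Gamma(\mathbf x')$, link 1 has its payoff from $\Gamma(\mathbf x)$ and link 2 has its payoff from $\Gamma(\mathbf y)$. Both links therefore best-reply at $\mathbf y$, so $\mathbf y=\mathbf x'$. Then $\gamma_1(\mathbf y)=\gamma_1(\mathbf x)$, which gives $p_2=x_2$ and hence $\mathbf p=\mathbf x$, a contradiction.

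**Step 3.** Suppose that $D_i(\mathbf x,\mathbf p)<0$, and let $l$ be the other link. Define a new pair $(\mathbf x',\mathbf p')$ by

$$p'_l=x_l,\qquad x'_l=p_l,\qquad p'_i=p_i,\qquad x'_i=x_i+(p_l-x_l)/\rho.$$

Then $\gamma_l(\mathbf x')=\gamma_l(\mathbf x)$. Link $l$ thus compares the same two powers, under the same payoff and against the same power of the other link, with their roles exchanged. By Step 1,

$$D_l(\mathbf x',\mathbf p')=-D_l(\mathbf x,\mathbf p)<0.$$

The move can therefore be repeated with the roles of $i$ and $l$ reversed. It changes the error $\mathbf e=\mathbf p-\mathbf x$ according to

$$e'_l=-e_l,\qquad e'_i=e_i-e_l/\rho. \tag{8}$$

Let $s_n=\tau\sin(n\pi/M)$ for a small $\tau>0$. Since $1/\rho=2\cos(\pi/M)$, we have $s_{n+2}=s_{n+1}/\rho-s_n$. Begin at stage $n=1$ with $\mathbf x=(\frac12,\frac12)$ and $\mathbf e=(-s_1,-s_2)$. Because $s_1=\rho s_2$, Step 2 gives $D_1<0$. For small enough $\tau$, all points produced by the next $M-2$ moves lie in $O$.

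By (8) and induction, at stage $n$ the link $i$ with $D_i<0$ has error $(-1)^ns_n$, and the other link $l$ has error $(-1)^ns_{n+1}$. At stage $n=M-1$ the latter error is zero, because $s_M=0$. Hence $p_l=x_l$ and $D_l=0$, which contradicts Step 1. ∎
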